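\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tW}{\tilde W}
\newcommand{\tP}{\tilde P}
\newcommand{\tX}{\tilde X}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{Continuous Reactive Control for Signal Temporal Logic\\ is Undecidable with One Event and One Obstacle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller that replans after an event may produce very different trajectories for almost equal event times. We ask when a signal temporal logic specification can be satisfied by trajectories that depend continuously on the event times, as they do under controllers given by Lipschitz differential equations with continuous resets. We consider time-bounded conjunctions and disjunctions of reach and stay tasks, possibly triggered by events, over open convex polyhedra contained in a fixed polyhedral workspace. The control input is not bounded. We first show that, with at most one event, the question is PSPACE-complete if the workspace has a finite fundamental group. Second, it is undecidable if this group has an element of infinite order, e.g., in the plane with one square obstacle. In dimension at most three, the one-event problem is hence decidable exactly for simply connected workspaces. Third, with two or more events it is undecidable in every workspace. Both undecidability results hold for specifications that are known to be satisfiable when continuity in the event times is not required.
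\end{abstract}

\section{Introduction}

\emph{Signal temporal logic} (STL) describes where a system should be and when \cite{mn}. Lindemann, Pappas, and Dimarogonas \cite{lpd} extended it to \emph{reactive risk signal interval temporal logic} (ReRiSITL), in which tasks may depend on uncontrollable events. Their events are instantaneous and at least $\zeta$ time units apart. Their controller follows a plan and searches for a new one whenever an event occurs.

Care is taken in \cite{lpd} that replanning never makes the state jump as a function of \emph{time}. The trajectory may still jump as a function of the \emph{event time}: an alarm at time $1.499$ may send a robot north of an obstacle, and an alarm at time $1.501$ south of it. A controller built from Lipschitz differential equations and continuous resets cannot produce such a jump, whatever its dimension and gains. It is hence natural to ask which reactive specifications can be satisfied without one, and whether this can be checked. We show that the answer is governed by the number of events and by the fundamental group of the workspace.

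\subsection{Related Work}

Synthesis methods for reactive or event-based STL have appeared in \cite{raman,gundana,lpd,spacetime}. Reactive synthesis for real-time logics is undecidable over unbounded time \cite{doyen,brihaye}, whereas synthesis for metric specifications over finitely varying Boolean signals is decidable over bounded time \cite{jenkins}. These results do not require continuity in the event times. Lipschitz dependence on input timing is studied in \cite{hos} as a verification problem for a given timed transducer or circuit.

That a continuous system cannot make a discrete decision about a continuous input in bounded time is known from metastability \cite{marino} and as Buridan's principle \cite{lamport}. Topological obstructions to continuous motion planners are the subject of \cite{farber,fw}. Among planar polygonal obstacles, one can decide whether two paths can be deformed into each other by comparing words in a free group, see, e.g., \cite{bg}. We show that decidability is lost when the deformation has to respect an STL formula.

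The closest results that we know come from distributed computing. Wait-free solvability of three-process tasks is undecidable because a task can ask for a loop in an arbitrary finite complex to be contracted \cite{gk,hr}. Our result for two events adapts this idea. Our main result, for one event, needs a different mechanism, since the input is a single real number and the fundamental group may be $\Z$. We also use Michael's partition of unity argument for continuous selections \cite{michael}, Minsky's encoding of counters \cite{minsky}, Post's observation that reversing the steps of a deterministic machine creates no new halting computations \cite{post}, and the hardness of connectivity between satisfying assignments \cite{gkmp}.

\subsection{Contributions}

We work with the time-bounded reach and stay fragment of ReRiSITL defined in Section~\ref{sec:logic}, in a fixed workspace and without input bounds. Our \emph{first contribution} is a decision procedure for one event when the fundamental group is finite, together with a matching PSPACE lower bound (Theorem~\ref{thm:pspace}). The same tools show that continuity is no restriction for disjunction-free formulas in convex workspaces, for any number of events (Theorem~\ref{thm:free}). Our \emph{second and main contribution} is undecidability for one event when the fundamental group has an element of infinite order (Theorem~\ref{thm:one}). Here the winding numbers of two pieces of the trajectory act as counters, and a computation unfolds as the event time is varied. The \emph{third contribution} is undecidability for two or more events in every workspace (Theorem~\ref{thm:two}).

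\textbf{Structure.} Section~\ref{sec:prelim} formulates the problem. Section~\ref{sec:positive} contains the positive results, and Sections~\ref{sec:one} and~\ref{sec:two} the undecidability results. Consequences and limitations follow in Section~\ref{sec:complexity}, and we conclude in Section~\ref{sec:conclusion}.

\section{Preliminaries and Problem Formulation}
\label{sec:prelim}

For $\tau\in\R^k$ and $t\in\R$, let $\tau\wedge t$ have the entries $\min(\tau_i,t)$. A \emph{compact polyhedron} is a finite union of compact convex polytopes. A \emph{region} is a subset of $\R^n$, $n\ge1$, given by finitely many strict linear inequalities with rational coefficients. A \emph{workspace} $W$ is a nonempty connected finite union of regions. We fix $W$ and a rational initial state $x_0\in W$. For the fundamental group $\pi_1(W)$ and covering spaces we refer to \cite{hatcher}.

\subsection{Reach and Stay Specifications}
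\label{sec:logic}

Let $e$ be an uncontrollable proposition. \emph{Missions} $\psi$ and \emph{specifications} $\phi$ are given by
\begin{align}
\psi&::=\top\mid G_IP\mid F_IP\mid\psi'\wedge\psi''\mid\psi'\vee\psi'',\label{eq:mission}\\
\phi&::=\psi\mid G_J\neg e\mid G_J(e\Rightarrow\psi)\mid\phi'\wedge\phi''\mid\phi'\vee\phi'',\label{eq:spec}
\end{align}
where $P\subseteq W$ is a region and $I,J\subseteq\R_{\ge0}$ are compact intervals of positive length with rational endpoints. The \emph{stay task} $G_IP$ holds at time $t$ if the trajectory is in $P$ throughout $t+I$. The \emph{reach task} $F_IP$ holds if it is in $P$ at some time in $t+I$. Specifications are evaluated at time $0$. Thus $G_J\neg e$ says that no event occurs in $J$, and $G_J(e\Rightarrow\psi)$ says that $\psi$ holds at each event time in $J$. Tasks inside the latter formula are called \emph{triggered}.

This is a fragment of ReRiSITL. The expected value, value-at-risk, and conditional value-at-risk commute with adding constants. A risk predicate of \cite{lpd} whose predicate function is linear in $x$ plus a random offset therefore defines a closed half-space, and a region is a conjunction of negations of such predicates.

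A \emph{horizon} for $\phi$ is a rational $T>0$ such that $[0,T)$ contains every $J$, every $I$ of an untriggered task, and every $J+I$ of a triggered task. A \emph{trajectory} is a continuous $x:[0,T]\to W$ with $x(0)=x_0$. We use the event model of \cite[Assumption~2]{lpd}.

\begin{assumption}
Any two times at which $e$ is true are at least $\zeta$ apart, for a given rational $\zeta>0$.
\end{assumption}

At most $k:=\lceil T/\zeta\rceil$ events then occur in $[0,T)$. We list their times in a vector from
\[
E:=\{\tau\in[0,T]^k\mid \tau_{i+1}\ge\min(\tau_i+\zeta,T)\text{ for }1\le i<k\},
\]
padded with entries $T$. Regions are open and the intervals are compact, so the set of pairs $(\tau,x)$ that satisfy a formula is \emph{open} with respect to the uniform norm on trajectories.

\subsection{Continuous Strategies}

At time $t$, the controller knows the \emph{history} $h(\tau,t):=(\tau\wedge t,t)$. The histories form a compact polyhedron $H:=h(E\times[0,T])$, and $h(\tau,0)=0$. For $k=1$, $H$ is the triangle $\{(\tau,t)\mid0\le\tau\le t\le T\}$.

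\begin{definition}[Continuous Satisfiability]
A \emph{strategy} is a map $X:H\to W$ such that $x_\tau(t):=X(h(\tau,t))$ is a trajectory for every $\tau\in E$. It \emph{satisfies} $\phi$ if every pair $(\tau,x_\tau)$ does. We call $\phi$ \emph{satisfiable} if some strategy satisfies it, and \emph{continuously satisfiable} if some continuous strategy does.
\end{definition}

Strategies are nonanticipative by construction, and one strategy has to handle all event signals, as in \cite[Problem~2]{lpd}. Since $h$ is a quotient map, $X$ is continuous if and only if $(\tau,t)\mapsto x_\tau(t)$ is.

\begin{example}\label{ex}
Let $W:=(-2,2)^2\setminus[-1,1]^2$. It is the union of four overlapping corridors: $\mathrm{West}:=(-2,-1)\times(-2,2)$, and its rotations $\mathrm{North}$, $\mathrm{East}$, and $\mathrm{South}$. Let $\zeta=T=8$ and
\[
\phi:=G_{[4,5]}\mathrm{West}\wedge G_{[6,7]}\mathrm{East}\wedge(G_{[0,1]}\neg e\vee G_{[5,6]}\mathrm{North})\wedge(G_{[2,3]}\neg e\vee G_{[5,6]}\mathrm{South}).
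\]
A robot satisfies $\phi$ by waiting until time $3$ and then choosing its route. For any satisfying strategy, the angle that $x_\tau$ sweeps around the origin during $[5,6]$ is negative for $\tau=1$, positive for $\tau=2$, and never zero. Hence $\phi$ is not continuously satisfiable.
\end{example}

Consider now the system $\dot x=f(x)+g(x)u$, $x(0)=x_0$, with locally Lipschitz $f$ and $g$. A \emph{Lipschitz controller} has a finite-dimensional state $z$ with a fixed initial value and obeys
\[
u=\kappa(x,z),\qquad \dot z=\alpha(x,z)\ \text{ between events},\qquad z^+=\varrho(x,z)\ \text{ at events},
\]
where $\kappa$ and $\alpha$ are locally Lipschitz and $\varrho$ is continuous. It \emph{enforces} $\phi$ if, for each $\tau\in E$, the solution exists on $[0,T]$ and its $x$-component is a trajectory that satisfies $\phi$.

\begin{lemma}\label{lem:ode}
If a Lipschitz controller enforces $\phi$, then $\phi$ is continuously satisfiable. The converse holds if $g(x)$ has rank $n$ for all $x$. The continuously satisfiable instances $(\phi,T,\zeta)$ are recursively enumerable.
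\end{lemma}
\begin{proof}
The closed-loop state $x_\tau(t)$ depends only on $h(\tau,t)$. Put $\tau_0:=0$ and $\tau_{k+1}:=T$. On each closed set $\{\tau_i\le t\le\tau_{i+1}\}$, this state is the $x$-component of a composition of flows and $i$ resets, since a reset at time $t$ does not change $x$. It is hence continuous in $(\tau,t)$.

Conversely, let a continuous $X$ satisfy $\phi$. The pairs $(\tau,x_\tau)$ form a compact subset of the open set of satisfying pairs. By the Weierstrass theorem, some polynomial map $\hat X$ with rational coefficients and $\hat X(0)=x_0$ is then also a satisfying strategy. For a given $\hat X$, this property is a sentence of the decidable first-order theory of the reals, which proves the last claim. To implement $\hat X$, take $z=(\theta,c,b)\in\R^k\times\R\times\R^k$, initially $(0,0,(1,\dots,1))$. Let $\dot\theta=b$, $\dot c=1$, $\dot b=0$, and let an event replace $b$ by $(0,b_1,\dots,b_{k-1})$. Then $(\theta,c)=h(\tau,t)$, and
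\[
u:=g^T(gg^T)^{-1}\big(D\hat X(\theta,c)\,(b,1)-f\big)
\]
gives $x(t)=\hat X(h(\tau,t))$.
\end{proof}

\subsection{Problem Definition}

\begin{problem}\label{prob}
Fix $W$, $x_0$, and $k$. Given $\phi$ as in \eqref{eq:spec}, a horizon $T$, and $\zeta$ with $\lceil T/\zeta\rceil=k$, decide whether $\phi$ is continuously satisfiable.
\end{problem}

By Lemma~\ref{lem:ode}, for fully actuated systems such as $\dot x=u$ this asks whether a Lipschitz controller exists.

\section{Constructing Continuous Strategies}
\label{sec:positive}

Section~\ref{sec:select} turns pointwise consistent requirements into a continuous strategy. Section~\ref{sec:sweep} searches for such requirements in the case of one event, and Section~\ref{sec:trans} gives the matching lower bound.

\subsection{From Commitments to Strategies}
\label{sec:select}

Let $p:\tW\to W$ be the universal cover and fix $\tilde x_0\in p^{-1}(x_0)$. A \emph{sheet} over a nonempty region $P\subseteq W$ is a connected component of $p^{-1}(P)$. As $P$ is convex, $p$ maps each sheet homeomorphically onto $P$. We regard $\emptyset$ as the only sheet over the empty region. Since the intersection of two regions is connected, uniqueness of lifts gives the following fact.
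\begin{enumerate}
\item[{[S]}] If sheets $S$ over $P$ and $S'$ over $P'$ intersect, then the inverses $P\to S$ and $P'\to S'$ of $p$ agree on $P\cap P'$.
\end{enumerate}

\begin{definition}[Commitments]
A \emph{stay commitment} $(C,S)$ consists of a compact polyhedron $C\subseteq H$ and a sheet $S$. A \emph{reach commitment} $(\Lambda,I,S)$ consists of a compact set $\Lambda\subseteq E$, compact intervals $I(\tau)\subseteq[0,T]$ of positive length whose endpoints are continuous in $\tau\in\Lambda$, and a sheet $S$. A map $\tX:H\to\tW$ with $\tX(0)=\tilde x_0$ \emph{keeps} the former if $\tX(C)\subseteq S$. It keeps the latter if for each $\tau\in\Lambda$ there is $t\in I(\tau)$ with $\tX(h(\tau,t))\in S$.
\end{definition}

Given finitely many commitments and $\eta\in H$, let $K(\eta)$ be the intersection of the sheets $S$ of all stay commitments $(C,S)$ with $\eta\in C$. The empty intersection is $\tW$. The commitments are \emph{consistent} if
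\begin{enumerate}
\item[{[C1]}] $\tilde x_0\in K(0)$, and $K(\eta)\ne\emptyset$ for all $\eta\in H$;
\item[{[C2]}] for each reach commitment $(\Lambda,I,S)$ and each $\tau\in\Lambda$, there is $t\in I(\tau)$ with $K(h(\tau,t))\cap S\ne\emptyset$.
\end{enumerate}
Commitments that are kept by some map, continuous or not, are clearly consistent.

\begin{lemma}\label{lem:select}
Let $k=1$ or let $W$ be convex. Then every finite consistent family of commitments is kept by a continuous map.
\end{lemma}
\begin{proof}
We first replace the reach commitments by stay commitments. Let $(\Lambda,I,S)$ be one of them. The set $O:=\{\eta\mid K(\eta)\cap S\neq\emptyset\}$ is open in $H$, because $K(\eta')\supseteq K(\eta)$ for $\eta'$ near $\eta$. For $\tau\in\Lambda$, the time in [C2] can therefore be taken in the interior of $I(\tau)$. There are hence a compact polyhedral neighborhood $U$ of $\tau$ in $E$ and an interval $V\subseteq(0,T]$ of positive length such that $h(U\times V)\subseteq O$ and $V\subseteq I(\sigma)$ for all $\sigma\in U\cap\Lambda$. Cover $\Lambda$ by finitely many such $U$. For each of them pick $t_U\in V$ and add the stay commitment $(h(U\times\{t_U\}),S)$. Do this for all reach commitments, choosing all times $t_U$ distinct. The added sets are pairwise disjoint and do not contain $0$, so [C1] still holds. A map that keeps the new stay commitments keeps the reach commitments.

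For each $\eta\in H$, now pick $y_\eta\in p(K(\eta))$, with $y_0:=x_0$. Let $N_\eta$ be the open neighborhood of $\eta$ obtained from $H$ by removing all committed sets $C$ with $\eta\notin C$, and removing $0$ if $\eta\ne0$. Take a finite partition of unity $(\lambda_\eta)$ subordinate to these neighborhoods and put $Y:=\sum_\eta\lambda_\eta y_\eta$. Then $Y(0)=x_0$. If $(C,S)$ is a stay commitment and $\lambda_\eta$ is positive somewhere on $C$, then $\eta\in C$ and so $y_\eta\in p(S)$. Convexity gives $Y(C)\subseteq p(S)$. If $W$ is convex, then $Y$ maps into $W=\tW$ and we are done.

Let $k=1$. For each $(C,S)$, define $\tX$ on $C$ by lifting $Y$ to $S$, and put $\tX(0):=\tilde x_0$. By [C1] and [S], these definitions agree where they overlap. This gives a continuous map on a compact polyhedron in the triangle $H$. Triangulate $H$ with this polyhedron as a subcomplex. Extend $\tX$ to the remaining vertices arbitrarily, to the remaining edges by path connectedness of $\tW$, and to the remaining triangles by simple connectedness of $\tW$.
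\end{proof}

\begin{theorem}\label{thm:free}
Let $W$ be convex, let $k$ be arbitrary, and let $\phi$ be built from \eqref{eq:mission} and \eqref{eq:spec} without the rules for $\vee$. If $\phi$ is satisfiable, then it is continuously satisfiable.
\end{theorem}
\begin{proof}
No conjunct has the form $G_J\neg e$, since the environment could violate it. So $\phi$ is equivalent to a conjunction of untriggered and triggered tasks. Untriggered tasks $G_IP$ and $F_IP$ give the commitments $(h(E\times I),P)$ and $(E,I,P)$. For a task triggered in $J$ and each $i\le k$, put $\Lambda_i:=\{\tau\in E\mid\tau_i\in J\}$. A stay task gives $(\{h(\tau,t)\mid\tau\in\Lambda_i,\ t\in\tau_i+I\},P)$, and a reach task gives $(\Lambda_i,\tau_i+I,P)$. A strategy satisfies $\phi$ if and only if it keeps these commitments. They are hence consistent, and Lemma~\ref{lem:select} applies.
\end{proof}

\subsection{A Decision Procedure for One Event}
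\label{sec:sweep}

In this subsection, let $k=1$ and let $\pi_1(W)$ be finite. We evaluate $\phi$ on the lift of a trajectory that starts at $\tilde x_0$. A task over $P$ is equivalent to the disjunction of the same task over the finitely many sheets over $P$. Moreover, $G_J(e\Rightarrow\psi)$ now means ``$\tau\notin J$, or $\psi$ holds at $\tau$'', which distributes over $\wedge$ and $\vee$. We can thus write $\phi$ as a negation-free Boolean formula $\Phi$, of polynomial size, in stay and reach \emph{atoms}.

An atom $a$ has an interval $J_a$, a window $I_a(\tau)$, and a sheet $S_a$. It is true if $\tau\notin J_a$, or if the lift is in $S_a$ throughout (stay) or at some time in (reach) the window. Untriggered atoms have $J_a=[0,T]$ and a constant window $I_a$. Triggered atoms have $I_a(\tau)=\tau+I$. We count $G_J\neg e$ as a triggered stay atom with $I=\{0\}$ and $S_a=\emptyset$.

A \emph{schedule} consists of times $0=\sigma_0<\dots<\sigma_l=T$ and sets of atoms $A_1,\dots,A_l$, each of which makes $\Phi$ true. Let $A(\tau)$ be the union of the $A_i$ with $\tau\in[\sigma_{i-1},\sigma_i]$, and let $\Lambda_a:=\{\tau\in J_a\mid a\in A(\tau)\}$. The commitments of the schedule are
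\[
\big(\{h(\tau,t)\mid\tau\in\Lambda_a,\ t\in I_a(\tau)\},S_a\big)\ \text{ for stay atoms},\qquad(\Lambda_a,I_a,S_a)\ \text{ for reach atoms}.
\]

\begin{lemma}\label{lem:schedule}
Let $k=1$ and let $\pi_1(W)$ be finite. Then $\phi$ is continuously satisfiable if and only if some schedule has consistent commitments. This can be decided in polynomial space.
\end{lemma}
\begin{proof}
$\Leftarrow$: Take $\tX$ from Lemma~\ref{lem:select}. It makes all atoms of $A(\tau)$ true for the event time $\tau$, so $p\circ\tX$ satisfies $\phi$.

$\Rightarrow$: As $H$ is a triangle, a continuous satisfying strategy has a continuous lift $\tX$ with $\tX(0)=\tilde x_0$. The atoms that are true for an event time $\tau$ remain true in a neighborhood of $\tau$. By the Lebesgue number lemma, there is a schedule in which the atoms of $A_i$ are true throughout $[\sigma_{i-1},\sigma_i]$. Its commitments are kept by $\tX$.

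For the decision procedure, we express consistency in a form that can be checked while $\tau$ increases. Put $B_i:=A_i\cup\dots\cup A_l$ and define $B(\tau)$ in the same way as $A(\tau)$. For $t>\tau$, the history $(\tau,t)$ arises only from the event time $\tau$. Hence
\begin{equation}\label{eq:K}
K(\tau,t)=\bigcap\{S_a\mid a\in A(\tau)\text{ a stay atom},\ \tau\in J_a,\ t\in I_a(\tau)\}.
\end{equation}
The history $(\tau,\tau)$ is shared by all event times from $\tau$ on. Therefore $K(\tau,\tau)$ is the right-hand side of \eqref{eq:K} for $t=\tau$, intersected with the sheets of the untriggered stay atoms $a\in B(\tau)$ with $\tau\in I_a$. Let $R(\tau)$ be the set of untriggered reach atoms $a$ such that $K(t,t)\cap S_a\ne\emptyset$ for some $t\in I_a\cap[0,\tau]$. Consistency then means that $\tilde x_0\in K(0,0)$ and that every $\tau$ passes the following test.
\begin{enumerate}
\item[{[T]}] $K(\tau,t)\neq\emptyset$ for all $t\in[\tau,T]$. Each reach atom $a\in A(\tau)$ with $\tau\in J_a$ belongs to $R(\tau)$ or satisfies $K(\tau,t)\cap S_a\ne\emptyset$ for some $t\in I_a(\tau)\cap[\tau,T]$.
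\end{enumerate}
The $B_i$ may be replaced by any decreasing sequence with $B_i\supseteq A_i$. This only shrinks the computed sets $K$ and $R$, so passing the tests still implies consistency.

Call \emph{critical} the numbers $0$ and $T$, the endpoints of all $J_a$, and all $c-d\in[0,T]$ where $c$ is an endpoint of an untriggered window and $d$ is $0$ or an endpoint of the interval $I$ of a triggered atom. They cut $[0,T]$ into polynomially many \emph{cells}, namely points and open intervals. Within a cell, the conditions $\tau\in J_a$ and the relative order of $\tau$ and all window endpoints are constant. Thus [T] and the update of $R$ depend only on the cell and on the current sets $A$, $B$, and $R$. They involve polynomially many intersections of sheets.

A nondeterministic algorithm now visits the cells in order, storing only the current cell, $A_i$, $B_i$, and $R$. It may switch to a guessed pair $(A_{i+1},B_{i+1})$, where $A_{i+1}$ makes $\Phi$ true and $A_{i+1}\subseteq B_{i+1}\subseteq B_i$. It may do so any finite number of times in an open cell, and at most once at a critical point other than $0$ and $T$. It updates $R$ and performs [T] at each critical point, at each switch (with the unions of the old and new sets), and on each open interval between these. It accepts if the initial condition and all tests hold. Its accepting runs describe exactly the consistent schedules, up to the positions of the switches inside open cells.

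It remains to intersect sheets. Write the fixed workspace as a union of regions $W_1,\dots,W_r$. Store the finite table of which sheets over these regions intersect and which contain $\tilde x_0$. A sheet $S$ over $P$ meets exactly one sheet over each $W_i$ that meets $P$, and we represent $S$ by this list. The lists are found by propagating a first choice along the pairs $i,j$ with $P\cap W_i\cap W_j\ne\emptyset$, which form a connected graph since $P$ is connected. By [S], sheets have a common point if and only if, for some $i$, their regions have a common point in $W_i$ and their lists agree at $i$. This is checked by linear programming. Savitch's theorem completes the proof.
\end{proof}

\subsection{Transitions Between Two Missions}
\label{sec:trans}

Both of our lower bounds for one event use specifications shaped like Example~\ref{ex}. Let $W$ be arbitrary, let $\psi$, $\psi_\inn$, and $\psi_\out$ be missions with windows in $[4,T)$, let $\zeta:=T$, and put
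\begin{equation}\label{eq:trans}
\phi:=\psi\wedge(G_{[0,1]}\neg e\vee\psi_\inn)\wedge(G_{[2,3]}\neg e\vee\psi_\out).
\end{equation}
If $\psi\wedge\psi_\inn$ and $\psi\wedge\psi_\out$ are each satisfied by a trajectory, then $\phi$ is satisfiable: reparametrize both on $[0,4]$ to rest until time $3$, and follow the first one if and only if $\tau\le1$. A \emph{continuous} strategy has to do more. As $\tau$ runs through $[1,2]$, it deforms a trajectory satisfying $\psi_\inn$ into one satisfying $\psi_\out$ without ever violating $\psi$.

A \emph{stay list} is a finite set of pairs $(I,S)$ of a compact interval $I\subseteq[4,T)$ and a sheet $S$. It is \emph{compatible} if, for every $t$, its sheets with $t\in I$ have a common point. It \emph{implies} a mission if that mission holds for every trajectory whose lift is in $S$ throughout $I$ for all pairs of the list.

\begin{lemma}\label{lem:lists}
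Let $A_1,\dots,A_l$, $l\ge2$, be stay lists that imply $\psi$. Let $A_1$ imply $\psi_\inn$, let $A_l$ imply $\psi_\out$, and let each $A_i\cup A_{i+1}$ be compatible. Then \eqref{eq:trans} is continuously satisfiable.
\end{lemma}
\begin{proof}
Choose $0=\sigma_0<\dots<\sigma_l=T$ with $\sigma_1,\dots,\sigma_{l-1}\in(1,2)$. For $(I,S)\in A_i$, make the commitment $(h([\sigma_{i-1},\sigma_i]\times I),S)$. Histories with $t<4$ are unconstrained. A history with $t\ge4$ determines $\min(\tau,4)$, so it is constrained by at most two consecutive lists. Hence [C1] holds, and Lemma~\ref{lem:select} gives the strategy $p\circ\tX$.
\end{proof}

From now on, fix a bounded open box $Q\subseteq W$ containing $x_0$ and two disjoint nonempty regions $Q_0,Q_1\subseteq Q$.

\begin{theorem}\label{thm:pspace}
If $k=1$ and $\pi_1(W)$ is finite, then Problem~\ref{prob} is PSPACE-complete.
\end{theorem}
\begin{proof}
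Membership is Lemma~\ref{lem:schedule}. It is PSPACE-hard to decide whether two given solutions of a 3-CNF formula are joined by a sequence of solutions in which each step flips one variable \cite[Thm.~2.9]{gkmp}. We may assume that no clause contains complementary literals. Replace the literal ``variable $i$ has value $b$'', $i\ge1$, by $G_{[2i+2,2i+3]}Q_b$. This turns the formula into a mission $\psi$, and the two solutions into conjunctions $\psi_\inn$ and $\psi_\out$. Consider \eqref{eq:trans}.

Given a connecting sequence, insert between consecutive solutions the partial assignment on which they agree. It contains a literal of every clause, since no clause contains both literals of the flipped variable. With one fixed sheet over each of $Q_0$ and $Q_1$, these assignments are stay lists as in Lemma~\ref{lem:lists}.

Conversely, take a continuous satisfying strategy. By openness and compactness, $[1,2]$ splits into finitely many closed intervals, on each of which a fixed partial assignment containing a literal of every clause is true. The completions of such an assignment form a subcube of solutions. Consecutive subcubes intersect, because both assignments are true at the common endpoint. The first and last subcubes contain the two given solutions, which are hence connected.
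\end{proof}

\section{Undecidability Under One Event}
\label{sec:one}

We now use trajectories to store two integers. Suppose that a trajectory is held in a region $P_0$ during one window, while its position during a later window is led around an obstacle as $\tau$ varies. The piece in between then records the number of turns. A stay task that confines the whole piece to $P_0$ tests this number for zero. Two difficulties remain: deformations can always be reversed, and there is no direct test for being nonzero. Section~\ref{sec:counter} shows that one can compute despite both.

\subsection{Undirected Counter Graphs}
\label{sec:counter}

Let $L$ be a positive multiple of $6$.

\begin{definition}[Counter Graph]
A \emph{counter graph} is a finite simple undirected graph in which each vertex $v$ has residues $r(v)\in(\Z/L)^2$ and a set of zero tests $Z(v)\subseteq\{1,2\}$, with $r_j(v)=0$ for $j\in Z(v)$. The residues of adjacent vertices differ by $-1$, $0$, or $1$ in each coordinate. There are a vertex $v_\inn$ with $Z(v_\inn)=\{1,2\}$ and a nonempty set of vertices $V_\out$.

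A \emph{configuration} is a pair $(v,m)$ with $m\in\Z^2$, $m\equiv r(v)\pmod L$, and $m_j=0$ for $j\in Z(v)$. Configurations $(v,m)$ and $(v',m')$ are adjacent if $v$ and $v'$ are adjacent and $\|m-m'\|_\infty\le1$. The graph \emph{accepts} if a walk joins $(v_\inn,0)$ to a configuration with vertex in $V_\out$.
\end{definition}

Whether a deterministic two-counter machine halts from empty counters is undecidable \cite{minsky}.

\begin{lemma}\label{lem:counter}
From such a machine one can compute a counter graph that accepts if and only if the machine halts.
\end{lemma}
\begin{proof}
Encode the counter values $c_1,c_2$ by $N=2^{c_1}3^{c_2}$. A step from a nonhalting state $q$ has the form
\begin{equation}\label{eq:step}
(q,N)\mapsto(q',aN/b),\qquad a/b\in\{1,2,3,\tfrac12,\tfrac13\}\text{ in lowest terms}.
\end{equation}
Here $q'$, $a$, and $b$ depend only on $q$ and $\rho:=N\bmod6$, and $b$ divides every integer congruent to $\rho$. So \eqref{eq:step} defines a unique successor for every $N\in\Z$. The machine starts at $(q_0,1)$.

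We first build a network on which a vector $m\in\Z^2$ is carried along. An edge adds a displacement from $\{-1,0,1\}^2$ in one direction and subtracts it in the other. A node may impose conditions on $m$. Take a node $q$ with condition $m_2=0$ for each state. Take a start node with condition $m=0$, joined to $q_0$ with displacement $(1,0)$. For each nonhalting $q$ and each $\rho$, add a path
\[
q\;\text{---}\;w\;\text{---}\;c\;\text{---}\;o\;\text{---}\;c'\;\text{---}\;q'
\]
with four new nodes and zero displacements. The node $w$ requires $m_1\equiv\rho\pmod6$, and $o$ requires $m_1=0$. Attach at $c$ a triangle with total displacement $(-b,a)$, and at $c'$ a triangle with total displacement $(1,-1)$. Each triangle has two further new nodes without conditions. The eight new nodes form a \emph{gadget}.

Define the \emph{value} of $m$ as $m_2+(a/b)m_1$ at $w$, $c$, and $o$, and as $m_1+m_2$ at $o$ and $c'$. The two definitions agree at $o$. A closed walk in a triangle adds an integer multiple of its total displacement, so walks inside the gadget preserve the value. The edge to $q$ can be crossed only with $m=(N,0)$ and $N\equiv\rho$, where the value is $aN/b$. The edge to $q'$ can be crossed only with $m=(N',0)$, where the value is $N'$. A passage through the gadget therefore either returns to the node and vector where it began, or performs \eqref{eq:step} forwards or backwards. Every step \eqref{eq:step} can be performed, by going $N/b$ times around the first triangle and $aN/b$ times around the second.

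Consequently, connectivity between the pairs $(q,N)$ is the equivalence relation generated by \eqref{eq:step}. A nonhalting pair eventually halts if and only if its successor does, so eventual halting is constant on equivalence classes. Hence $(q_0,1)$ is connected to a pair with halting state if and only if the machine halts.

Finally, take as vertices the pairs of a node and a residue $r\in(\Z/L)^2$ that meets the conditions of the node modulo $L$. Join two vertices if their nodes are joined and their residues differ by the displacement. Let $Z$ record the conditions $m_j=0$, let $v_\inn$ be the vertex over the start node, and let $V_\out$ consist of the vertices over the halting state. Since $L\ge3$, a displacement is determined by its residue. The configurations of this counter graph and their adjacency are thus those of the network.
\end{proof}

\subsection{From Counter Graphs to Specifications}
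\label{sec:encode}

We first encode the adjacency relation of an arbitrary finite simple graph. Order each pair of distinct nonadjacent vertices arbitrarily as $(v,v')$, and reserve a window $I_{vv'}$ for it. These \emph{exclusion windows} have length $1$ and are separated by gaps of length $1$. Put
\begin{equation}\label{eq:chi}
\chi_v:=\bigwedge_{\text{pairs }(v,v')}G_{I_{vv'}}Q_0\ \wedge\bigwedge_{\text{pairs }(v',v)}G_{I_{v'v}}Q_1 .
\end{equation}
A set of missions $\chi_v$ can hold for one trajectory if and only if the vertices are pairwise adjacent.

\begin{theorem}\label{thm:one}
If $k=1$ and $\pi_1(W)$ has an element of infinite order, then Problem~\ref{prob} is undecidable, and complete for the recursively enumerable sets. Hardness holds already for satisfiable specifications of the form \eqref{eq:trans} whose missions contain only stay tasks.
\end{theorem}
\begin{proof}
Take a loop of infinite order. For a large enough multiple $L$ of $6$, we can parametrize it as an $L$-periodic map $\gamma:\R\to W$ and find regions $P_m\subseteq W$, indexed modulo $L$, with $\gamma([m,m+1])\subseteq P_m$. These data depend only on $W$. Fix a lift $\tilde\gamma$ of $\gamma$. For $m\in\Z$, let $\tP_m$ be the sheet over $P_m$ that contains $\tilde\gamma([m,m+1])$. Then
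\begin{equation}\label{eq:chain}
\tP_m\cap\tP_{m+1}\ne\emptyset\ \text{ for all }m,\qquad\tP_{iL}\cap\tP_0=\emptyset\ \text{ for all }i\ne0 .
\end{equation}
The second statement holds because $\tilde\gamma(iL)$ and $\tilde\gamma(0)$ are different points over $\gamma(0)$.

Given a counter graph, place its exclusion windows from time $12$ on, and define
\[
\psi_v:=\chi_v\wedge\bigwedge_{j=1,2}\Big(G_{[4j,4j+1]}P_0\wedge G_{[4j+2,4j+3]}P_{r_j(v)}\Big)\wedge\bigwedge_{j\in Z(v)}G_{[4j,4j+3]}P_0 .
\]
Let $\phi$ be \eqref{eq:trans} with $\psi:=\bigvee_v\psi_v$, $\psi_\inn:=\psi_{v_\inn}$, $\psi_\out:=\bigvee_{v\in V_\out}\psi_v$, and $T$ beyond all windows. Each $\psi_v$ is satisfied by a trajectory, since $W$ is path connected and $r_j(v)=0$ for $j\in Z(v)$. So $\phi$ is satisfiable. By Lemmas~\ref{lem:ode} and~\ref{lem:counter}, it suffices to show that $\phi$ is continuously satisfiable if and only if the counter graph accepts.

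$\Leftarrow$: Associate with a configuration $(v,m)$ a stay list that implies $\psi_v$, as follows. Use $\tP_0$ on $[4j,4j+1]$, use $\tP_{m_j}$ on $[4j+2,4j+3]$, and use $\tP_0$ on $[4j,4j+3]$ if $j\in Z(v)$. For $\chi_v$, use fixed sheets over $Q_0$ and $Q_1$. Consider the union of the lists of adjacent configurations $(v,m)$ and $(v',m')$. On $[4j+2,4j+3]$ only the sheets $\tP_{m_j}$ and $\tP_{m'_j}$ occur, because a zero test is present only if the corresponding counter is zero. These two sheets intersect by \eqref{eq:chain}. At every other time at most one sheet occurs. The union is thus compatible, and Lemma~\ref{lem:lists} applies to an accepting walk.

$\Rightarrow$: Take a continuous satisfying strategy. The sets $O_v:=\{\tau\in[1,2]\mid x_\tau\text{ satisfies }\psi_v\}$ form an open cover of $[1,2]$. Hence there are $1=\sigma_0\le\dots\le\sigma_l=2$ and vertices $v_1,\dots,v_l$ with $[\sigma_{i-1},\sigma_i]\subseteq O_{v_i}$. By adding one-point intervals at both ends, we arrange that $v_1=v_\inn$ and $v_l\in V_\out$. By \eqref{eq:chi}, consecutive vertices are equal or adjacent.

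For $j=1,2$, lift the restriction of $x_\tau$ to $[4j,4j+3]$, starting at the point of $\tP_0$ over $x_\tau(4j)$. Let $y_j(\tau)$ be the endpoint of this lift. By homotopy lifting, $y_j$ is continuous on $[1,2]$. Put $m^1:=0$, and let $m^{i+1}$ be the unique vector congruent to $r(v_{i+1})$ with $\|m^{i+1}-m^i\|_\infty\le1$. We claim that
\begin{equation}\label{eq:track}
y_j([\sigma_{i-1},\sigma_i])\subseteq\tP_{m^i_j}\qquad\text{for all }i\text{ and }j.
\end{equation}
For $i=1$, both zero tests are present, so the lifted pieces stay in $\tP_0$. Assume \eqref{eq:track} for $i$. On $[\sigma_i,\sigma_{i+1}]$, the path $y_j$ lies over $P_{r_j(v_{i+1})}$ and hence stays in one sheet over this region. Its initial point lies in $\tP_{m_j^i}$, which intersects $\tP_{m_j^{i+1}}$ by \eqref{eq:chain}. By [S], this point lies in $\tP_{m_j^{i+1}}$. This proves \eqref{eq:track}.

If $j\in Z(v_i)$, then the whole lifted piece stays in $\tP_0$ for $\tau\in[\sigma_{i-1},\sigma_i]$. So $\tP_{m^i_j}$ intersects $\tP_0$. As $m_j^i\equiv0\pmod L$, \eqref{eq:chain} gives $m_j^i=0$. Thus all $(v_i,m^i)$ are configurations. After deleting repetitions, they form an accepting walk.
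\end{proof}

\section{Undecidability Under Two Events}
\label{sec:two}

With two events, no obstacle is needed. The event times range over a square, and a specification can prescribe a loop on its boundary, as in \cite{gk,hr}.

\begin{theorem}\label{thm:two}
For every workspace $W$ and every $k\ge2$, Problem~\ref{prob} is undecidable, even for satisfiable specifications. It remains undecidable if all trajectories must have speed at most the diameter of $Q$.
\end{theorem}
\begin{proof}
By the Novikov--Boone theorem, some finitely presented group has an undecidable word problem \cite[Ch.~12]{rotman}. Triangulate its presentation complex and subdivide barycentrically. This gives a finite complex $\mathcal K$, with $\nu\ge2$ vertices, in which pairwise adjacent vertices always span a simplex and contractibility of edge loops is undecidable. Let $d$ be the number of its nonadjacent vertex pairs. Put $\zeta:=2d+4$ and $T:=k\zeta$. Define $\chi_v$ by \eqref{eq:chi} with the exclusion windows $[\zeta+1+2i,\zeta+2+2i]$, $1\le i\le d$.

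Let $v_0,\dots,v_l=v_0$, $l\ge1$, be an edge loop. Cut the square $\Sigma:=[0,1]\times[\zeta+1,\zeta+2]$ into $(l+3)^2$ equal closed squares. Label those in the bottom row by $v_0,v_0,v_1,\dots,v_l,v_0$, and label all other squares along the boundary by $v_0$. Put
\[
\phi:=\Big(\bigvee_v\chi_v\Big)\wedge\bigwedge_{J\times J'\text{ labeled }v}\big(G_J\neg e\vee G_{J'}\neg e\vee\chi_v\big).
\]
Every point of $\Sigma$, padded with entries $T$, belongs to $E$. Events occur in both $J$ and $J'$ if and only if $(\tau_1,\tau_2)\in J\times J'$. Labeled squares that touch have equal or adjacent labels. So $\phi$ is satisfiable, by resting until time $\zeta+2$ and then performing the required missions, or any one mission if none is required. We show that $\phi$ is continuously satisfiable if and only if the loop is contractible.

$\Rightarrow$: The sets $O_v:=\{\tau\in\Sigma\mid x_\tau\text{ satisfies }\chi_v\}$ form an open cover of $\Sigma$. For each $\tau$, the vertices with $\tau\in O_v$ span a simplex $\Delta(\tau)$. A subordinate partition of unity gives the barycentric coordinates of a continuous map $\xi:\Sigma\to\mathcal K$ with $\xi(\tau)\in\Delta(\tau)$. The boundary $\partial\Sigma$ consists of labeled closed arcs, and an arc labeled $v$ lies in $O_v$. Define $\xi':\partial\Sigma\to\mathcal K$ to equal the label on each arc, except near a junction of different labels $v$ and $v'$. There it runs along the edge from $v$ to $v'$ while $\tau$ is in $O_v\cap O_{v'}$. Then $\xi'$ represents the loop and $\xi'(\tau)\in\Delta(\tau)$. It is linearly homotopic to the restriction of $\xi$ to $\partial\Sigma$, and hence contractible.

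$\Leftarrow$: We define a continuous $\xi:\Sigma\to\mathcal K$. On the bottom row, let it depend only on $\tau_1$, equal the label at the center of each square, and be linear between consecutive centers. On the rest of the labeled squares, let it equal $v_0$. The boundary of the unlabeled part is mapped to the given loop, so $\xi$ extends to $\Sigma$. On a square labeled $v$, the barycentric coordinate $\xi_v$ is at least $1/2$.

For $\tau\in E$, evaluate $\xi$ at the point of $\Sigma$ nearest to $(\tau_1,\tau_2)$. This point is known at time $\zeta+2$. Fix $q_0\in Q_0$ and $q_1\in Q_1$. Let $x_\tau$ rest at $x_0$ until time $\zeta+2$. During $I_{vv'}$, let it rest at
\[
\lambda q_0+(1-\lambda)q_1,\qquad\lambda:=\min(1,\nu\xi_v).
\]
Interpolate linearly in the gaps, and rest after the last window. This is a continuous strategy in $Q$ that obeys the speed bound. If $\xi_v\ge1/\nu$, then $\chi_v$ holds: the position is $q_0$ in the windows $I_{vv'}$, and it is $q_1$ in the windows $I_{v'v}$ because $\xi_{v'}=0$ for $v'$ not adjacent to $v$. Some vertex always has $\xi_v\ge1/\nu$, and so does the label of each square containing $(\tau_1,\tau_2)$. Hence $\phi$ is satisfied.
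\end{proof}

\section{Completeness and Complexity}
\label{sec:complexity}

In dimension at most three, our results cover every case.

\begin{corollary}
Let $n\le3$. Problem~\ref{prob} is PSPACE-complete if $k=1$ and $W$ is simply connected. It is undecidable otherwise.
\end{corollary}
\begin{proof}
The fundamental group of a connected open subset of the three-sphere is torsion-free \cite{papa}. Applied to $W\times\R^{3-n}$, this shows that $\pi_1(W)$ is trivial or has an element of infinite order. Now use Theorems~\ref{thm:pspace}, \ref{thm:one}, and~\ref{thm:two}.
\end{proof}

Even when continuity can be achieved, its cost in speed has no computable bound.

\begin{corollary}
Let $W$ be the workspace of Example~\ref{ex}. There is a family of one-event specifications, all satisfiable under one common speed bound, with the following property. For no computable function $\beta$ is every continuously satisfiable member $\phi$ satisfied by a continuous strategy whose trajectories are $\beta(|\phi|)$-Lipschitz, where $|\phi|$ is the length of $\phi$.
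\end{corollary}
\begin{proof}
Take the specifications from Theorem~\ref{thm:one}, with $\gamma$ going once counterclockwise around the obstacle. They use only $L+2$ regions and windows with integer endpoints. Each $\psi_v$ is satisfied by resting at fixed points of these regions and moving along finitely many fixed polygonal paths, with at least one time unit per move. This gives the common speed bound.

The polar angle lifts to a real function on $\tW$, which differs from $2\pi m/L$ on $\tP_m$ by at most a constant $c$. Since $\|x\|>1$ on $W$, a $V$-Lipschitz trajectory changes this angle by at most $3V$ during $[4j,4j+3]$. By \eqref{eq:track}, a continuous strategy with such trajectories yields an accepting walk with $\|m^i\|_\infty\le L(3V+2c)/(2\pi)$ for all $i$. A computable $\beta$ would reduce halting to a finite search.
\end{proof}

We note three limitations. First, for $k=1$ and $n\ge4$ we do not treat infinite fundamental groups in which every element has finite order. Second, Theorem~\ref{thm:one} uses unbounded speed, unlike Theorem~\ref{thm:two}. We leave the one-event problem with a prescribed speed bound open. Third, Theorem~\ref{thm:pspace} is restricted to tasks over convex regions. This restriction cannot simply be dropped: a stay task over a union of regions can impose the workspace of Example~\ref{ex} in the empty plane, and Theorem~\ref{thm:one} then applies.

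\section{Conclusion}
\label{sec:conclusion}

We asked whether a time-bounded reach and stay specification can be satisfied with continuous dependence on the event times. For fully actuated systems without input bounds, this is the question of whether a Lipschitz controller exists. With one event in a simply connected workspace, it can be answered in polynomial space. One planar obstacle or a second event makes it undecidable, even when a discontinuous solution is at hand. In these cases, no synthesis method for Lipschitz controllers can be sound, complete, and terminating.

\end{document}
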